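# Characterising Maxi-Consistent Attack Relations: The Regular Case and the Limits of the General One

Claude

*Autonomous unpublished manuscript*

## Abstract

In argumentation based on classical propositional logic, an attack relation is maxi-consistent if, for every finite knowledge base, its extensions correspond exactly to the maximal consistent subsets. Vesic (2013) classified ten attack relations, found several necessary conditions, and asked for necessary and sufficient ones. We study this question under stable, semi-stable, stage and preferred semantics.

We first characterise the maxi-consistent relations among the *regular* ones, which are defined by three invariance and monotonicity properties. In particular, a regular relation whose attacks on sub-arguments carry over to arguments is maxi-consistent if and only if it is non-trivial on the base $\{p,\neg p\}$ and the support of every attacker refutes a single premise of its target.

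We then show that no criterion of this kind covers all relations. The maxi-consistent relations form a $\Pi^1_1$-complete set, even between direct undercut and direct defeat. Maxi-consistency is also undecidable for direct undercut extended by finitely many schemata.

Finally, for arbitrary relations, we prove that stable, semi-stable and stage semantics give the same class, and that preferred semantics gives a class incomparable with it.

## 1. Introduction

Dung's (1995) theory becomes a method for reasoning from an inconsistent knowledge base once we say how arguments are built and when they attack each other. A basic question is which choices reproduce reasoning with maximal consistent subsets. Cayrol (1995) proved that direct undercut does so under stable semantics.

Vesic (2013) named this property $(\mathtt{MC}\leftrightarrow\mathtt{Ext})$ and studied the class of attack relations that have it. He showed that its members are conflict-dependent and are neither valid, nor symmetric, nor conflict-complete. Of ten particular relations, he found that exactly three are members: direct undercut, direct defeat and big argument attack. He left open the problem of finding conditions that are both necessary and sufficient. Later work extended the correspondence to other logics and to specified families of attack rules (Arieli, Borg, & Heyninck, 2019; Arieli, Borg, & Straßer, 2021). To our knowledge, it did not settle that problem.

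We answer three questions.

*How does the class depend on the semantics?* Stable, semi-stable and stage semantics give the same class. Preferred semantics gives an incomparable class, and complete semantics gives the empty class (Theorem 1).

*Which well-behaved relations are members?* We give an exact answer for regular relations, which include every relation lying between direct undercut and big argument attack, or between canonical undercut and conflicting attack (Theorem 2). The main step is that, in a regular conflict-dependent relation, one attack outside big argument attack already forces an inconsistent stable extension.

*Is there a similar answer for all relations?* There is none. No countable list of conditions quantifying only over formulae, arguments and finite sets of them describes the class (Theorem 3). No algorithm recognises its members among finitely specified extensions of direct undercut (Theorem 4).

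Section 2 recalls the basic notions and Section 3 sets up the problem. Sections 4, 5 and 6 treat the three questions in turn. Section 7 examines particular relations, and Section 8 discusses related work.

## 2. Basic Notions of Argumentation

We use classical propositional logic with countably infinitely many atoms. A *knowledge base* $\Sigma$ is a finite set of formulae, and $\mathtt{MC}(\Sigma)$ is the set of its maximal consistent subsets. A set $S$ *refutes* $\varphi$ if $S\vdash\neg\varphi$. A *minimal conflict* is a minimal inconsistent set.

**Definition 1** (Argument). *An argument is a pair $a=(\Phi,\alpha)$ where $\Phi$ is consistent and is a minimal set entailing $\alpha$. We write $\mathtt{Supp}(a)=\Phi$ and $\mathtt{Conc}(a)=\alpha$, and call the members of $\Phi$ the premises of $a$. A sub-argument of $a$ is an argument $a'$ with $\mathtt{Supp}(a')\subseteq\Phi$.*

Call a finite set $\Phi$ a *support* if it is consistent and none of its members follows from the others. This holds exactly when $\Phi$ is the support of some argument, and then $(\Phi,\bigwedge\Phi)$ is such an argument. Subsets of supports are supports. Every premise is contingent, that is, neither valid nor inconsistent.

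We write $\mathtt{Arg}(S)$ for the set of arguments whose premises lie in $S$, and $\mathtt{Base}(\mathcal E)$ for the set of all premises of members of $\mathcal E$. An *attack relation* $\mathcal R$ is any binary relation on the set of all arguments. Restricting it to $\mathtt{Arg}(\Sigma)$ gives the argumentation system $\mathcal F(\Sigma)$.

**Definition 2** (Semantics). *A set $\mathcal E\subseteq\mathtt{Arg}(\Sigma)$ is conflict-free if no member attacks a member. It defends $a$ if it attacks every attacker of $a$ in $\mathcal F(\Sigma)$. Its range consists of $\mathcal E$ and the arguments it attacks. A conflict-free set is*

- *admissible if it defends its members;*
- *complete ($\mathrm c$) if it is admissible and contains every argument it defends;*
- *preferred ($\mathrm p$) if it is a maximal admissible set;*
- *stable ($\mathrm s$) if its range is $\mathtt{Arg}(\Sigma)$;*
- *semi-stable ($\mathrm{ss}$) if it is complete and has maximal range among complete sets;*
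- *stage ($\mathrm{stg}$) if it has maximal range among conflict-free sets.*

Unless stated otherwise, $x$ is any of $\mathrm s,\mathrm{ss},\mathrm{stg},\mathrm p$. We use the following standard facts. Every admissible set lies in a preferred extension, and preferred extensions are complete. There is a least complete extension. Every stable extension is an $x$-extension. If a stable extension exists, the semi-stable and the stage extensions are exactly the stable ones.

**Definition 3** (Attack relations). *The ten relations considered by Vesic (2013) are the following nine and $\mathcal R_r\cup\mathcal R_{du}$.*

| Relation | $a$ attacks $b$ if and only if |
|---|---|
| direct undercut $\mathcal R_{du}$ | $\mathtt{Conc}(a)\equiv\neg\beta$ for a premise $\beta$ of $b$ |
| direct defeat $\mathcal R_{dd}$ | $\mathtt{Conc}(a)$ refutes a premise of $b$ |
| big argument attack $\mathcal R_{ba}$ | $\mathtt{Supp}(a)$ refutes a premise of $b$ |
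| canonical undercut $\mathcal R_{cu}$ | $\mathtt{Conc}(a)\equiv\neg\bigwedge\mathtt{Supp}(b)$ |
| undercut $\mathcal R_{u}$ | $\mathtt{Conc}(a)\equiv\neg\bigwedge\Phi$ for some $\Phi\subseteq\mathtt{Supp}(b)$ |
| defeat $\mathcal R_{d}$ | $\mathtt{Conc}(a)\vdash\neg\bigwedge\mathtt{Supp}(b)$ |
| conflicting attack $\mathcal R_{c}$ | $\mathtt{Supp}(a)\cup\mathtt{Supp}(b)$ is inconsistent |
| rebut $\mathcal R_{r}$ | $\mathtt{Conc}(a)\equiv\neg\mathtt{Conc}(b)$ |
| defeating rebut $\mathcal R_{dr}$ | $\mathtt{Conc}(a)\vdash\neg\mathtt{Conc}(b)$ |

They form three chains: $\mathcal R_{du}\subseteq\mathcal R_{dd}\subseteq\mathcal R_{ba}$, then $\mathcal R_{cu}\subseteq\mathcal R_u\subseteq\mathcal R_d\subseteq\mathcal R_c$, and $\mathcal R_r\subseteq\mathcal R_{dr}$. A relation is *conflict-dependent* if it is contained in $\mathcal R_c$, as all ten are.

## 3. Setting Up the Problem

**Definition 4** ($\mathtt{MC}\leftrightarrow\mathtt{Ext}$). *For any semantics $x$, a relation $\mathcal R$ satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ if, for every $\Sigma$, the map $\mathtt{Arg}$ is a bijection from $\mathtt{MC}(\Sigma)$ onto the $x$-extensions of $\mathcal F(\Sigma)$. We write $\mathcal M_x$ for the class of these relations.*

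If $S,S'\in\mathtt{MC}(\Sigma)$ and $\varphi\in S\setminus S'$, then $(\{\varphi\},\varphi)\in\mathtt{Arg}(S)\setminus\mathtt{Arg}(S')$. So the sets $\mathtt{Arg}(S)$ are pairwise incomparable, and injectivity is automatic.

We need three tools. The first is essentially contained in Vesic (2013, Propositions 2 and 4–6).

**Proposition 1.**

1. *If $\mathcal R\in\mathcal M_x$, then $\mathcal R$ is conflict-dependent, and its $x$-extensions have consistent bases and are closed under sub-arguments.*
2. *Let $\mathcal R$ be conflict-dependent. Suppose that $\mathtt{Arg}(S)$ attacks $b$ whenever a finite consistent set $S$ refutes a premise of $b$, as happens if $\mathcal R_{du}\subseteq\mathcal R$. Then every $x$-extension is preferred, and $\mathcal R\in\mathcal M_x$ if and only if every $x$-extension of every $\mathcal F(\Sigma)$ has a consistent base.*

*Proof.* (1) Suppose that $a\mathcal Rb$ and that $\Sigma=\mathtt{Supp}(a)\cup\mathtt{Supp}(b)$ is consistent. Then $\mathtt{Arg}(\Sigma)$ would be an extension that is not conflict-free. The other two claims hold for every $\mathtt{Arg}(S)$ with $S$ consistent.

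(2) A set $S\in\mathtt{MC}(\Sigma)$ refutes each member of $\Sigma\setminus S$, so $\mathtt{Arg}(S)$ is stable. Hence each $\mathtt{Arg}(S)$ is an $x$-extension, and all $x$-extensions are preferred. A preferred extension with a consistent base is contained in some $\mathtt{Arg}(S)$, and so equals it. The converse follows from (1). □

The second tool restricts the ways in which an admissible set can defend itself.

**Proposition 2.** *Let $\mathcal R_0$ be $\mathcal R_{du}$ or $\mathcal R_{ba}$, let $\mathcal R\supseteq\mathcal R_0$, and call the attacks in $\mathcal R\setminus\mathcal R_0$ new. Let $\mathcal E$ be admissible in $\mathcal F(\Sigma)$.*

1. *Every attack from $\mathcal E$ on an argument of $\mathtt{Arg}(\mathtt{Base}(\mathcal E))$ is new. So if such an argument attacks $\mathcal E$, it receives a new attack from $\mathcal E$.*
2. *If $C\subseteq\mathtt{Base}(\mathcal E)$ is a minimal conflict, then $|C|\ge2$, and for every $\gamma\in C$ the argument $(C\setminus\{\gamma\},\neg\gamma)$ receives a new attack from $\mathcal E$.*

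*Proof.* An argument that $\mathcal R_0$-attacks on a premise $\beta$ attacks every argument having that premise. If the attacker is in $\mathcal E$, conflict-freeness gives $\beta\notin\mathtt{Base}(\mathcal E)$. This proves (1). For (2), premises are consistent, and the displayed argument directly undercuts a member of $\mathcal E$. □

The third tool is the classical fixed-point construction of kernels in bipartite graphs.

**Proposition 3.** *Let $\mathcal R$ be conflict-dependent and let $\mathtt{MC}(\Sigma)=\{S_1,S_2\}$. Every admissible set of $\mathcal F(\Sigma)$ lies in a stable extension. Consequently, if $\mathcal R\in\mathcal M_x$, then $\mathtt{Arg}(S_1)$ and $\mathtt{Arg}(S_2)$ are stable.*

*Proof.* Let $X=\mathtt{Arg}(S_1)$ and $Y=\mathtt{Arg}(\Sigma)\setminus X\subseteq\mathtt{Arg}(S_2)$. Both sets are conflict-free. For $U\subseteq X$, let $f(U)$ consist of the members of $Y$ not attacked by $U$. For $V\subseteq Y$, let $g(V)$ consist of the members of $X$ not attacked by $V$. Both maps reverse inclusion.

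Let $\mathcal E$ be admissible, and put $U_0=\mathcal E\cap X$ and $V_0=\mathcal E\cap Y$. Then
$$U_0\subseteq g(V_0),\qquad U_0\subseteq g(f(U_0)),\qquad V_0\subseteq f(g(V_0)).$$
So the monotone map $g\circ f$ sends the complete lattice of sets between $U_0$ and $g(V_0)$ into itself. By the Knaster–Tarski theorem it has a fixed point $U$. The set $U\cup f(U)$ is stable and contains $\mathcal E$.

Thus stable extensions exist and all preferred extensions are stable. Hence all $x$-extensions are stable. □

## 4. (MC↔Ext) under Different Semantics

Vesic (2013) proved $\mathcal M_{\mathrm s}\subseteq\mathcal M_{\mathrm{ss}}$, and excluded complete semantics under an additional hypothesis. We now determine all inclusions between the five classes, with no hypothesis on the relation.

**Theorem 1.**

1. $\mathcal M_{\mathrm s}=\mathcal M_{\mathrm{ss}}=\mathcal M_{\mathrm{stg}}$.
2. $\mathcal M_{\mathrm s}\not\subseteq\mathcal M_{\mathrm p}$.
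3. $\mathcal M_{\mathrm p}\not\subseteq\mathcal M_{\mathrm s}$.
4. $\mathcal M_{\mathrm c}=\emptyset$.

*Proof.* (1) If $\mathcal R\in\mathcal M_{\mathrm s}$, then stable extensions always exist, so the three semantics agree.

Conversely, let $\mathcal R\in\mathcal M_x$ with $x\in\{\mathrm{ss},\mathrm{stg}\}$, and let $S\in\mathtt{MC}(\Sigma)$. It suffices to show that $\mathtt{Arg}(S)$ is stable. If $S$ is the only maximal consistent subset, then $\mathtt{Arg}(S)=\mathtt{Arg}(\Sigma)$ and we are done. Otherwise choose another one, $M$, and put
$$\chi=\textstyle\bigwedge M,\qquad \Sigma'=\Sigma\cup\{\chi\},\qquad M'=M\cup\{\chi\}.$$
Both $S$ and $M'$ belong to $\mathtt{MC}(\Sigma')$.

Let $b\in\mathtt{Arg}(\Sigma')\setminus\mathtt{Arg}(M')$ have support $B$. The formula $\chi$ entails each member of $B\cap M'$ and refutes each member of the non-empty set $B\setminus M'$. Therefore $B\cup\{\chi\}$ has exactly two maximal consistent subsets, namely $B$ and $(B\cap M')\cup\{\chi\}$. By Proposition 3, an argument built from the latter attacks $b$. This argument lies in $\mathtt{Arg}(M')$.

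So $\mathtt{Arg}(M')$ is stable in $\mathcal F(\Sigma')$. All $x$-extensions of $\mathcal F(\Sigma')$ are then stable, including $\mathtt{Arg}(S)$. It follows that $\mathtt{Arg}(S)$ is stable in $\mathcal F(\Sigma)$.

(2) Let $C=\{\gamma_1,\gamma_2,\gamma_3\}$ be a minimal conflict of size three, and let $r$ be an atom not occurring in it. Put $a_i=(\{\gamma_i\},\gamma_i)$ and $w_i=(C\setminus\{\gamma_i\},\neg\gamma_i\vee r)$. Obtain $\mathcal R$ by adding to $\mathcal R_{du}$:

- attacks from $a_i$ on all arguments with support $C\setminus\{\gamma_i\}$ and conclusion equivalent to $\neg\gamma_i$;
- the cycle $w_1\to w_2\to w_3\to w_1$.

This relation is conflict-dependent. The set $\{a_1,a_2,a_3\}$ is admissible in $\mathcal F(C)$ and has an inconsistent base, so $\mathcal R\notin\mathcal M_{\mathrm p}$.

Suppose that the base of a stable extension $\mathcal E$ of some $\mathcal F(\Sigma)$ contains a minimal conflict $C'$. By Proposition 2(2), $C'\setminus\{\gamma\}\subseteq C$ for every $\gamma\in C'$, so $C'=C$. By Proposition 2(1), $\mathcal E$ attacks the $w_i$ only along the cycle. Hence $w_{i+1}\in\mathcal E$ if and only if $w_i\notin\mathcal E$, with indices modulo 3. This is impossible, so $\mathcal R\in\mathcal M_{\mathrm s}$ by Proposition 1.

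(3) Let $C=\{\gamma_0,\dots,\gamma_3\}$ be a minimal conflict of size four in which $r$ does not occur. Put $S_0=C\setminus\{\gamma_0\}$ and $W=\{w_1,w_2,w_3\}$, where $w_i=(C\setminus\{\gamma_i\},\neg\gamma_i\vee r)$. No argument of the form $(A,\bigwedge A)$ lies in $W$. Obtain $\mathcal R$ from $\mathcal R_{ba}$ in three steps:

- delete all attacks from members of $W$;
- delete all attacks on members of $W$ from arguments with support $S_0$;
- add the cycle $w_1\to w_2\to w_3\to w_1$.

This relation is conflict-dependent. In $\mathcal F(C)$ the set $\mathtt{Arg}(S_0)$ does not attack $w_1$, so $\mathcal R\notin\mathcal M_{\mathrm s}$. To obtain $\mathcal R\in\mathcal M_{\mathrm p}$, it suffices to show that in every $\mathcal F(\Sigma)$ the sets $\mathtt{Arg}(M)$ with $M\in\mathtt{MC}(\Sigma)$ are admissible, and that all admissible sets have consistent bases.

The set $\mathtt{Arg}(M)$ is conflict-free. Through its members of the form $(A,\bigwedge A)$, it attacks every argument outside $\mathtt{Arg}(M)\cup W$. If $w_i$ attacks a member of $\mathtt{Arg}(M)$, that member is some $w_j$. Then $(A,\bigwedge A)$ with $A=C\setminus\{\gamma_j\}$ lies in $\mathtt{Arg}(M)$ and attacks $w_i$. So $\mathtt{Arg}(M)$ is admissible.

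Now let $\mathcal E$ be admissible. We claim that no $e\in\mathcal E\setminus W$ has a support refuting a member of $\mathtt{Base}(\mathcal E)$. Otherwise the resulting attack within $\mathcal E$ must have been deleted, so $\mathtt{Supp}(e)=S_0$ and some $w_j$ is in $\mathcal E$. Some $e'\in\mathcal E$ attacks the predecessor of $w_j$ on the cycle. Since $\mathcal E\cap W=\{w_j\}$, we have $e'\notin W$. So $\mathtt{Supp}(e')$ differs from $S_0$ and refutes a member of $C=S_0\cup\mathtt{Supp}(w_j)$. Then $e'$ attacks $e$ or $w_j$, a contradiction. This proves the claim.

If $\mathtt{Base}(\mathcal E)$ contained a minimal conflict $C'$, we could choose $\gamma\in C'$ with $A=C'\setminus\{\gamma\}\neq S_0$. The argument $(A,\bigwedge A)$ would attack $\mathcal E$, and by the claim $\mathcal E$ could not attack it. So $\mathtt{Base}(\mathcal E)$ is consistent.

(4) There is always a least complete extension, whereas $\mathtt{Arg}(\{p\})$ and $\mathtt{Arg}(\{\neg p\})$ are incomparable. So every relation fails on $\{p,\neg p\}$. □

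## 5. Identifying the Regular Relations Satisfying (MC↔Ext)

We now ask that attacks depend on logical form and respect logical strength. Direct undercut does not survive a strengthening of the attacker's conclusion, so we state these requirements for the set from which an attacker can be built.

For a finite consistent set $S$, write $S\rhd b$ if some argument in $\mathtt{Arg}(S)$ attacks $b$. A substitution $\sigma$ of formulae for atoms is *faithful* on a set $V$ of atoms if it sends every satisfiable formula over $V$ to a satisfiable formula. It then preserves and reflects entailment between formulae over $V$, and so sends arguments over $V$ to arguments.

**Definition 5** (Regular, hereditary). *A relation is regular if $S\rhd b$ implies each of the following:*

- **(R1)** *$\sigma S\rhd\sigma b$, for every $\sigma$ faithful on the atoms of $S$ and $b$;*
- **(R2)** *$S'\rhd b$, for every finite consistent $S'$ entailing all members of $S$;*
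- **(R3)** *$S\rhd b'$, whenever each premise of $b$ is entailed by some premise of $b'$.*

*It is hereditary if every attacker of a sub-argument of $b$ attacks $b$.*

**Example 1.** If $\mathcal R_{du}\subseteq\mathcal R\subseteq\mathcal R_{ba}$, then $S\rhd b$ says that $S$ refutes a premise of $b$. If $\mathcal R_{cu}\subseteq\mathcal R\subseteq\mathcal R_c$, it says that $S\cup\mathtt{Supp}(b)$ is inconsistent. All these relations are regular, including the first seven of Definition 3. Those seven are also hereditary, except for $\mathcal R_{cu}$.

The next proposition is the main step. It copies one attack into a knowledge base in which every majority is attacked by the complementary minority.

**Proposition 4.** *Let $\mathcal R$ be regular and conflict-dependent, with $\mathcal R\not\subseteq\mathcal R_{ba}$. Let $k$ be the least number of premises of the target of an attack in $\mathcal R\setminus\mathcal R_{ba}$. Then some knowledge base of $2k-1$ formulae has a stable extension whose base and whose set of conclusions are both inconsistent.*

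*Proof.* Choose $(a,b)\in\mathcal R\setminus\mathcal R_{ba}$ with $\mathtt{Supp}(b)=\{\beta_1,\dots,\beta_k\}$, and put $S=\mathtt{Supp}(a)$. The set $S$ is consistent with each $\beta_i$ but not with all of them together, so $k\geq2$. Let $V$ be the set of atoms of $S$ and $b$. Fix valuations of $V$ such that
$$v_0\models\beta_1\wedge\dots\wedge\beta_k,\qquad v_i\models S\cup\{\beta_i\}\quad(1\le i\le k).$$

*The knowledge base.* Put $n=2k-1$. Let $I$ range over the empty set and the $k$-element subsets of $\{1,\dots,n\}$. Using atoms outside $V$, choose satisfiable formulae $\mu_I$ such that every valuation satisfies exactly one of them. Define
$$\xi_i=\bigvee_{I\ni i}\mu_I,\qquad \Sigma=\{\xi_1,\dots,\xi_n\}.$$
The $\xi_i$ are contingent and, as $n>k$, pairwise inequivalent. A subset of $\Sigma$ is consistent exactly when it has at most $k$ elements.

Let $\mathcal E$ consist of the arguments in $\mathtt{Arg}(\Sigma)$ with fewer than $k$ premises. It contains every $(\{\xi_i\},\xi_i)$, so its base and its set of conclusions are inconsistent.

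*The set $\mathcal E$ is conflict-free.* By the choice of $k$, any attack on a member of $\mathcal E$ belongs to $\mathcal R_{ba}$. But fewer than $k$ members of $\Sigma$ cannot refute a member of $\Sigma$.

*The set $\mathcal E$ attacks all other arguments.* Let $b'\in\mathtt{Arg}(\Sigma)\setminus\mathcal E$. It has exactly $k$ premises, and after renumbering they are $\xi_1,\dots,\xi_k$. Put $A=\{\xi_{k+1},\dots,\xi_n\}$, and put $I_i=\{i,k+1,\dots,n\}$ for $1\le i\le k$. For non-empty $I$, let $v_I=v_i$ if $I=I_i$ for some $i$, and let $v_I=v_0$ otherwise. For $p\in V$ define
$$\sigma(p)=(\mu_\emptyset\wedge p)\ \vee\ \bigvee\{\mu_I : I\neq\emptyset,\ v_I\models p\}.$$

Let $\varphi$ be a formula over $V$. Under a valuation satisfying $\mu_\emptyset$, the formulae $\sigma\varphi$ and $\varphi$ have the same value. Since $\mu_\emptyset$ has no atom in $V$, the substitution $\sigma$ is faithful on $V$. Under a valuation satisfying $\mu_I$ with $I\ne\emptyset$, the formula $\sigma\varphi$ is true if and only if $v_I\models\varphi$. This has two consequences.

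- A model of $A$ satisfies some $\mu_{I_i}$, and $v_i\models S$. So $A$ entails every member of $\sigma S$.
- Let $i\le k$. If $i\in I$, then $v_I$ is $v_i$ or $v_0$, and both satisfy $\beta_i$. So $\xi_i\vdash\sigma\beta_i$.

From $S\rhd b$ we get $\sigma S\rhd\sigma b$ by (R1), then $A\rhd\sigma b$ by (R2), and then $A\rhd b'$ by (R3). As $|A|=k-1$, we have $\mathtt{Arg}(A)\subseteq\mathcal E$. So $\mathcal E$ attacks $b'$. □

We can now state the characterisation. Fix an atom $p$.

**Theorem 2.** *Let $\mathcal R$ be regular and let $x\in\{\mathrm s,\mathrm{ss},\mathrm{stg},\mathrm p\}$. Then $\mathcal R$ satisfies $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$ if and only if:*

1. *$\mathcal R\subseteq\mathcal R_{ba}$;*
2. *$\{\neg p\}\rhd(\{p\},p)$;*
3. *every $x$-extension of every $\mathcal F(\Sigma)$ is closed under sub-arguments.*

*If $\mathcal R$ is also hereditary, then conditions 1 and 2 alone are necessary and sufficient.*

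*Proof.* Let $\mathcal R\in\mathcal M_x$. By Proposition 1(1), it is conflict-dependent, satisfies condition 3, and has no stable extension with an inconsistent base. Proposition 4 gives condition 1. Proposition 3, applied to $\{p,\neg p\}$, gives condition 2.

Now assume conditions 1 and 2. For contingent $\beta$, the substitution $p\mapsto\beta$ is faithful on $\{p\}$, so $\{\neg\beta\}\rhd(\{\beta\},\beta)$. By (R2) and (R3),
$$S\rhd b\quad\text{whenever a finite consistent set } S \text{ refutes a premise of } b.\tag{$*$}$$
Thus Proposition 1(2) applies. In particular, every $x$-extension $\mathcal E$ is preferred. If $\mathcal R$ is hereditary, then $\mathcal E$ defends the sub-arguments of its members and so contains them. In that case condition 3 holds automatically.

Finally assume condition 3, and suppose that $\mathtt{Base}(\mathcal E)$ contains a minimal conflict $C$. Take $\gamma\in C$. By $(*)$, some $d\in\mathtt{Arg}(C\setminus\{\gamma\})$ attacks $\mathcal E$, so some $e\in\mathcal E$ attacks $d$. By condition 1, $\mathtt{Supp}(e)$ refutes a member of $C$, which is a premise of some $b\in\mathcal E$. By $(*)$, a sub-argument of $e$ attacks $b$. That sub-argument lies in $\mathcal E$, contradicting conflict-freeness. So $\mathtt{Base}(\mathcal E)$ is consistent, and $\mathcal R\in\mathcal M_x$. □

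Hence $\mathcal R_{ba}$ is the greatest regular member of each of the four classes. Vesic (2013) also asked for lower and upper bounds. Both are exact for *conclusion-based* relations, meaning those in which arguments with equivalent conclusions attack the same arguments.

**Corollary 1.** *A regular, hereditary, conclusion-based relation $\mathcal R$ belongs to $\mathcal M_x$ if and only if $\mathcal R_{du}\subseteq\mathcal R\subseteq\mathcal R_{dd}$.*

*Proof.* Sufficiency follows from Theorem 2. Let $\mathcal R\in\mathcal M_x$ and $a\mathcal Rb$, and put $\alpha=\mathtt{Conc}(a)$. One of $(\{\alpha\},\alpha)$ and $(\emptyset,\alpha)$ is an argument, and it attacks $b$. By condition 1, $\alpha$ refutes a premise of $b$. So $\mathcal R\subseteq\mathcal R_{dd}$.

Let $\beta$ be contingent. By $(*)$, some $a\in\mathtt{Arg}(\{\neg\beta\})$ attacks $(\{\beta\},\beta)$. Then $\neg\beta\vdash\mathtt{Conc}(a)$ and $\mathtt{Conc}(a)\vdash\neg\beta$. So every argument with conclusion equivalent to $\neg\beta$ attacks $(\{\beta\},\beta)$. By heredity, it attacks every argument with premise $\beta$. □

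**Example 2.** Fix $k\ge3$. Add to $\mathcal R_{ba}$ all pairs $(a,b)$ such that, for some $k$ distinct premises of $b$, the set $\mathtt{Supp}(a)$ entails that at most one of them is true. This relation is hereditary and regular. For (R3), note that a formula entailing two of the $k$ premises is refuted by $\mathtt{Supp}(a)$.

The relation is conflict-dependent and agrees with $\mathcal R_{ba}$ on every knowledge base of at most $k$ formulae. The three-element conflicts used by Vesic (2013) therefore cannot exclude it. Theorem 2 does, since the relation is not contained in $\mathcal R_{ba}$.

## 6. Limits on Characterising (MC↔Ext)

Condition 3 of Theorem 2 still refers to extensions. We now show that without heredity it has no simple replacement. The relations constructed in this section lie between $\mathcal R_{du}$ and $\mathcal R_{ba}$, so they are regular and satisfy conditions 1 and 2.

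### 6.1 No Characterisation by Countably Many Finitary Conditions

There are countably many pairs of arguments, so the attack relations form a Cantor space. Consider a condition built from statements "$a\mathcal Rb$" and statements not involving $\mathcal R$, using connectives and quantifiers over countable domains. These domains may consist of formulae, arguments, or finite sets of either. Such a condition defines a Borel set, and so does any countable list of such conditions. Examples are conflict-dependence, symmetry, conflict-completeness, regularity, heredity and, by compactness, validity.

A *tree* is a set of finite sequences of natural numbers that contains the empty sequence $\varepsilon$ and is closed under prefixes. The trees without an infinite branch form a $\Pi^1_1$-complete, and hence non-Borel, set (Kechris, 1995, Section 27.A).

**Theorem 3.** *For $x\in\{\mathrm s,\mathrm{ss},\mathrm{stg},\mathrm p\}$, both $\mathcal M_x$ and $\{\mathcal R\in\mathcal M_x:\mathcal R_{du}\subseteq\mathcal R\subseteq\mathcal R_{dd}\}$ are $\Pi^1_1$-complete. So no countable list of Borel conditions characterises $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$, even between $\mathcal R_{du}$ and $\mathcal R_{dd}$.*

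*Proof.* Membership in $\mathcal M_{\mathrm s}$ says that, for all $\Sigma$ and $\mathcal E$, the set $\mathcal E$ is stable exactly when it is $\mathtt{Arg}(S)$ for some $S\in\mathtt{MC}(\Sigma)$. Membership in $\mathcal M_{\mathrm p}$ says that all these sets $\mathtt{Arg}(S)$ are admissible and that all admissible sets have consistent bases. Both statements are $\Pi^1_1$. Theorem 1 covers the other two semantics.

For hardness, put $\varphi=p\wedge q$ and $\psi=\neg p\wedge q$. Take distinct further atoms $r_t$, one for each finite sequence $t$, and define the arguments
$$u_t=(\{\varphi\},\ \varphi\vee(\neg q\wedge r_t)),\qquad v_t=(\{\psi\},\ \psi\vee(\neg q\wedge r_t)),\qquad z=(\{\psi\},\psi).$$
The conclusion of $u_t$ is strictly stronger than $\neg\psi$. Those of $v_t$ and $z$ are strictly stronger than $\neg\varphi$.

Let $U$ consist of the arguments with support $\{\varphi\}$ and conclusion equivalent to $\neg\psi$. Let $V$ consist of those with support $\{\psi\}$ and conclusion equivalent to $\neg\varphi$. Given a tree $T$, obtain $\mathcal R_T$ by adding to $\mathcal R_{du}$ the following attacks:

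- $z$ attacks all of $U$, and $u_\varepsilon$ attacks all of $V$;
- $v_t$ attacks $u_t$, for $t\in T$;
- $u_{t'}$ attacks $v_t$, whenever $t'\in T$ is an immediate successor of $t$.

Then $\mathcal R_{du}\subseteq\mathcal R_T\subseteq\mathcal R_{dd}$, and the map $T\mapsto\mathcal R_T$ is continuous. We show that $\mathcal R_T\notin\mathcal M_x$ if and only if $T$ has an infinite branch.

Given an infinite branch, let $\mathcal E$ consist of $z$ and the $u_t$ with $t$ on the branch. In $\mathcal F(\{\varphi,\psi\})$, the attackers of $\mathcal E$ are the members of $U\cup V$ and the $v_t$ with $t$ on the branch. None is in $\mathcal E$, and each is attacked by $\mathcal E$. So $\mathcal E$ is admissible. By Proposition 3 it lies in a stable extension, whose base is inconsistent. Hence $\mathcal R_T\notin\mathcal M_x$.

Conversely, let $\mathcal R_T\notin\mathcal M_x$. By Proposition 1(2), some $\mathcal F(\Sigma)$ has an admissible set $\mathcal E$ whose base contains a minimal conflict $C$. Every target of a new attack has support $\{\varphi\}$ or $\{\psi\}$. So Proposition 2(2) gives $C=\{\varphi,\psi\}$. It also gives a new attack from $\mathcal E$ on $(\{\psi\},\neg\varphi)$, whence $u_\varepsilon\in\mathcal E$.

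If $t\in T$ and $u_t\in\mathcal E$, then $v_t$ attacks $\mathcal E$. By Proposition 2(1), $u_{t'}\in\mathcal E$ for some immediate successor $t'\in T$ of $t$. Repeating this step produces an infinite branch. □

### 6.2 No Decision Procedure for Finitely Many Schemata

The relations $\mathcal R_T$ treat particular formulae in a special way and may contain infinitely much information. We next consider relations that are finitely specified and depend only on logical form.

**Definition 6** (Schema). *The type of a tuple of formulae is the set of vectors of truth values that it takes. A schema is a triple $(i,j,\tau)$ with $\tau\subseteq\{0,1\}^{i+j+2}$. A pair $(a,b)$ matches it if the premises of $a$ and $b$ can be listed without repetition as $\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_j$ so that*
$$(\alpha_1,\dots,\alpha_i,\mathtt{Conc}(a),\beta_1,\dots,\beta_j,\mathtt{Conc}(b))$$
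*has type $\tau$. For a finite set $P$ of schemata, $\mathcal R(P)$ consists of $\mathcal R_{du}$ and all pairs matching a member of $P$.*

Whether $\mathcal R(P)$ is conflict-dependent, or is contained in $\mathcal R_{ba}$, can be read off the schemata. Maxi-consistency cannot.

We use the undecidability of the $\exists^*\forall^*$-theory of finite simple graphs (Nies, 1996). It implies that no algorithm decides whether an $\forall^*\exists^*$-sentence, in the language of adjacency and equality, holds in some finite simple graph.

**Theorem 4.** *For $x\in\{\mathrm s,\mathrm{ss},\mathrm{stg},\mathrm p\}$, it is undecidable whether a given finite set $P$ of schemata satisfies $\mathcal R(P)\in\mathcal M_x$. This remains so when $\mathcal R(P)\subseteq\mathcal R_{ba}$.*

*Proof.* Let $\theta=\forall y_1\dots y_n\exists z_1\dots z_m\,\theta_0$, with $\theta_0$ quantifier-free. We may assume $n\ge2$ and $m\ge1$. Put $N=n+mn^n$. We compute $P$ such that $\mathcal R(P)\notin\mathcal M_x$ if and only if $\theta$ holds in a finite graph with at least $N$ vertices. This suffices, since smaller graphs can be checked directly.

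*Graphs.* A finite set $X$ of contingent formulae determines a simple graph $G(X)$. Its vertices are the members of $X$ up to equivalence, and two vertices are adjacent if their disjunction is valid. Say that $X$ *answers* $Y$ if $Y\subseteq X$ up to equivalence and, for every $\bar y\in Y^n$, there is $\bar z\in X^m$ with $G(X)\models\theta_0(\bar y,\bar z)$.

*Pivots.* An argument has *pivot* $\pi$ if $\pi$ is its only premise that is not entailed by its conclusion. Its other premises form its *body*. For every support $\Phi$ and every $\pi\in\Phi$, there is an argument with support $\Phi$ and pivot $\pi$: take the conclusion $(\pi\vee r)\wedge\bigwedge(\Phi\setminus\{\pi\})$, with $r$ a fresh atom. A *position* is an argument with a pivot $\pi$ and a body $X$ such that $|X|=N$ and $X\cup\{\neg\pi\}$ is a support.

*The relation.* Add to $\mathcal R_{du}$ all pairs $(a,b)$ such that $a$ has a pivot $\pi$ and a body $X$, and one of the following holds.

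- **(A)** $a$ is a position, and $b$ has a single premise, equivalent to $\neg\pi$.
- **(B)** $a$ is a position, $b$ has a pivot equivalent to $\neg\pi$ and a body $Y$ of size $n$, and $X$ answers $Y$.
- **(C)** $|X|=n$, and $b$ is a position with pivot equivalent to $\neg\pi$.
- **(D)** $X=\{\xi\}$, and $b$ is a position with pivot equivalent to $\neg\pi$. Moreover, the body of $b$ contains a set $Y$ of $n-1$ formulae, none equivalent to $\xi$, such that $Y\cup\{\xi,\pi\}$ is not a support.

All these pairs lie in $\mathcal R_{ba}$. They involve arguments with at most $N+1$ premises, and each clause can be decided from the type in Definition 6. So the relation is $\mathcal R(P)$ for a finite set $P$ computable from $\theta$.

The target has one premise in (A), $n+1$ premises in (B), and $N+1$ premises in (C) and (D). These three numbers are distinct, and none equals 2.

*From a model to an inconsistent extension.* Let $G\models\theta$ be finite, with at least $N$ vertices. Take distinct atoms $p$ and $q_v$ for $v\in G$, and put
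$$\xi_v=\neg q_v\vee\bigvee_{u\text{ adjacent to }v}q_u,\qquad \Xi=\{\xi_v:v\in G\},\qquad\Sigma=\Xi\cup\{p,\neg p\}.$$
Making every $q_v$ false satisfies $\Xi$. Making only $q_v$ true falsifies only $\xi_v$. So $\Xi\cup\{p\}$ and $\Xi\cup\{\neg p\}$ are supports, and they are the two maximal consistent subsets of $\Sigma$. Also, $\xi_u\vee\xi_v$ is valid exactly when $u$ and $v$ are adjacent, so $G(\Xi)\cong G$.

Let $\mathcal E$ consist of the positions in $\mathtt{Arg}(\Sigma)$ with pivot $p$ or $\neg p$. Every $N$-element subset of $\Xi$ occurs as a body with each of these pivots. Consider the possible attackers of $\mathcal E$.

- A direct undercutter has support $\{p\}$ or $\{\neg p\}$, since no consistent subset of $\Sigma$ refutes a member of $\Xi$. It is attacked from $\mathcal E$ by (A).
- An attacker under (C) has pivot $p$ or $\neg p$, and its body is an $n$-element subset of $\Xi$. Adding at most $mn^n$ witnesses, and padding if necessary, gives an $N$-element set that answers this body. So it is attacked from $\mathcal E$ by (B).
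- There is no attacker under (D), since all consistent subsets of $\Sigma$ are supports.

None of these attackers is a position, so $\mathcal E$ is admissible. Its base contains $p$ and $\neg p$. By Propositions 3 and 1, $\mathcal R(P)\notin\mathcal M_x$.

*From an inconsistent extension to a model.* Let $\mathcal R(P)\notin\mathcal M_x$. By Proposition 1(2), some $\mathcal F(\Sigma)$ has an admissible set $\mathcal E$ with an inconsistent base. By Proposition 2(2), there is a new attack from $\mathcal E$ on an argument of $\mathtt{Arg}(\mathtt{Base}(\mathcal E))$. Whichever clause applies, $\mathtt{Base}(\mathcal E)$ contains formulae $\pi$ and $\pi'$ with $\pi'\equiv\neg\pi$.

The argument $(\{\pi'\},\neg\pi)$ then receives a new attack from $\mathcal E$, necessarily under (A). So the set $\mathcal Q$ of positions in $\mathcal E$ with pivot equivalent to $\pi$ is non-empty. Let $D$ be the union of their bodies, keeping one formula from each equivalence class. Then $D\subseteq\mathtt{Base}(\mathcal E)$ and $|D|\ge N$. No member of $D$ is equivalent to $\pi'$, since each is consistent with $\pi$.

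Call an $n$-element set $Z\subseteq D$ *good* if $Z\cup\{\pi'\}$ is a support. Good sets exist, by the definition of a position.

Every good set $Z$ is answered by the body of a member of $\mathcal Q$. Indeed, an argument with pivot $\pi'$ and body $Z$ attacks $\mathcal Q$ by (C). By Proposition 2(1) it receives a new attack from $\mathcal E$, necessarily under (B).

Next, let $Z$ be good, $\zeta\in Z$ and $\xi\in D\setminus Z$. We claim that $(Z\setminus\{\zeta\})\cup\{\xi\}$ is good. Suppose not, and choose $e\in\mathcal Q$ whose body answers $Z$. The set $\{\xi,\pi'\}$ is a support, because $\xi$ lies in the body of a member of $\mathcal Q$. An argument with pivot $\pi'$ and body $\{\xi\}$ attacks $e$ by (D). It has two premises, so it receives no new attack. This contradicts Proposition 2(1).

By exchanging one element at a time, we see that every $n$-element subset of $D$ is good, and is therefore answered. Every $n$-tuple from $D$ lies in such a subset. The graphs of the bodies in $\mathcal Q$ are induced subgraphs of $G(D)$, and $\theta_0$ is quantifier-free. Hence $G(D)\models\theta$. □

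## 7. Particular Attack Relations

Theorem 2 classifies the first seven relations of Definition 3 at once. The remaining three use rebuttal. We can classify every union of the ten, and this reveals members that contain rebut.

**Proposition 5.** *A non-empty union of relations from Definition 3 belongs to $\mathcal M_x$ if and only if it is one of*
$$\mathcal R_{du},\quad\mathcal R_{dd},\quad\mathcal R_{ba},\quad\mathcal R_{ba}\cup\mathcal R_r,\quad\mathcal R_{ba}\cup\mathcal R_{dr}.$$

*Proof.* The first three are members by Theorem 2. Consider either of the last two, and suppose that the base of an admissible set $\mathcal E$ of $\mathcal F(\Sigma)$ contains a minimal conflict $C$. Take $\gamma\in C$ and an atom $r$ not occurring in $\Sigma$. The argument $(C\setminus\{\gamma\},\neg\gamma\vee r)$ attacks $\mathcal E$, so by Proposition 2(1) it is rebutted from $\mathcal E$. Then a consistent subset of $\Sigma$ entails $\neg r$, which is impossible. Proposition 1(2) gives membership.

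A union containing $\mathcal R_{cu}$ is regular by Example 1 and is not contained in $\mathcal R_{ba}$. It is excluded by Theorem 2. Under $\mathcal R_r$ or $\mathcal R_{dr}$, the argument $(\{p\},p\vee r)$ is unattacked in $\mathcal F(\{p,\neg p\})$. These two are excluded by Proposition 3.

There remain the unions of $\mathcal R_{du}$ or $\mathcal R_{dd}$ with $\mathcal R_r$ or $\mathcal R_{dr}$. Take satisfiable formulae $\mu_1,\mu_2,\mu_3$ of which every valuation satisfies exactly one. Put $\Sigma=\{\neg\mu_1,\neg\mu_2,\neg\mu_3\}$ and $a_i=(\{\neg\mu_i\},\neg\mu_i)$.

Let $D$ consist of the arguments in $\mathtt{Arg}(\Sigma)$ whose conclusion entails some $\mu_i$. Such an argument has support $\Sigma\setminus\{\neg\mu_i\}$, whose conjunction is equivalent to $\mu_i$. Its conclusion is therefore equivalent to $\mu_i$, and $a_i$ rebuts it. On $\mathtt{Arg}(\Sigma)\setminus D$ the attack relation is symmetric and irreflexive. Extend the conflict-free set $\{a_1,a_2,a_3\}$ to a maximal conflict-free subset of $\mathtt{Arg}(\Sigma)\setminus D$. The result is stable and has an inconsistent base. □

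Finally, none of the three parts of regularity can be omitted from Theorem 2.

**Proposition 6.** *For any two of (R1), (R2) and (R3), some member of $\mathcal M_x$ satisfies both and is not contained in $\mathcal R_{ba}$.*

*Proof.* For (R1) and (R2), take $\mathcal R_{ba}\cup\mathcal R_{dr}$. In the other two cases we give a conflict-dependent proper extension of $\mathcal R_{ba}$. By Proposition 1(2), it suffices to rule out an admissible set $\mathcal E$ with an inconsistent base.

For (R1) and (R3), add the pairs $(a,b)$ in which a single premise of $a$ entails that at most one of some three distinct premises of $b$ is true. Condition (R1) is immediate, and (R3) holds as in Example 2. Let $C\subseteq\mathtt{Base}(\mathcal E)$ be an inconsistent set of least size. The new attack given by Proposition 2(2) shows that $|C|\ge4$. But the attacking premise and two of the three target premises form an inconsistent subset of $\mathtt{Base}(\mathcal E)$ of size at most three, a contradiction.

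For (R2) and (R3), fix atoms $p$ and $q$. Add the pairs $(a,b)$ in which $\mathtt{Supp}(a)\vdash\neg(p\wedge q)$, some premise of $b$ entails $p$, and some premise of $b$ entails $q$. Both conditions are immediate. Proposition 2(2) gives $e\in\mathcal E$ and $\beta_1,\beta_2\in\mathtt{Base}(\mathcal E)$ with $\mathtt{Supp}(e)\vdash\neg(p\wedge q)$, $\beta_1\vdash p$ and $\beta_2\vdash q$.

Since $\mathcal E$ is conflict-free, $\mathtt{Supp}(e)\cup\{\beta_1\}$ is consistent. It entails $\neg q$ and so refutes $\beta_2$. Hence an argument built from it attacks $\mathcal E$. No premise of that argument entails $q$, so it receives no new attack. This contradicts Proposition 2(1). □

## 8. Discussion, Related and Future Work

The characterisation problem of Vesic (2013) has a two-part answer. For regular hereditary relations, maxi-consistency is equivalent to two elementary conditions, under each of four semantics. For arbitrary relations, and already for regular ones, there is no Borel criterion, and there is no algorithm for the finitely specified relations of Definition 6.

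The closest work is Vesic (2013), from which we take the setting, the ten relations and the substance of Proposition 1. His argument against conflict-complete relations uses a three-element conflict and is the model for the case $k=2$ of Proposition 4. What is new there is the transfer of an arbitrary attack outside $\mathcal R_{ba}$ to a base of $2k-1$ formulae. The substitution used for this transfer is defined by cases, in the manner of Löwenheim's solution of Boolean equations.

Properties such as heredity and dependence on the attacker's conclusion appear among the postulates of Gorogiannis and Hunter (2011), who gave sufficient conditions for consistency. Amgoud and Besnard (2013) related extensions to maximal consistent subsets under the assumptions of consistency and closure under sub-arguments. The sufficiency half of Theorem 2 follows this line of reasoning. Arieli et al. (2019) survey the correspondence, and Arieli et al. (2021) classify the entailments induced by given families of support-based attack rules over general logics. The contrast between attacks on single premises and attacks on sets of premises is familiar from that work. We treat only classical logic, but prove that attacking single premises is necessary throughout the regular class.

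Acceptance problems in infinite abstract frameworks are known to reach the analytical hierarchy (see Andrews & San Mauro, 2025, and the references there). The idea of representing branches of a tree by chains of defence comes from that setting. Theorem 3 realises it between two standard attack relations, while controlling the extensions over every finite knowledge base.

Two questions remain. Theorem 2 does not cover relations that violate (R3), and Proposition 5 shows that some of them are natural members of the class. A criterion for a broad family of rebutting relations would therefore be useful. It would also be interesting to know for which non-classical logics an analogue of Proposition 4 holds.
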